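# Relaxation times for truncated semiexponential random variables conditioned on a large sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klein, Lagnoux and Petit determined the deviations at level $yN^\alpha$ of a sum of $N$ centered i.i.d. variables with logarithmic tail $-qu^{1-\varepsilon}$, truncated at $cN^\beta$. We ask how long the Gibbs sampler takes to relax to the law of the summands given such a deviation. For variables bounded from below, we compute the logarithm of the relaxation time up to $o(N^{\beta(1-\varepsilon)})$ wherever the truncation is active, that is, for $\alpha\geqslant\beta$. A regular density is assumed when $\alpha>\beta\geqslant(1+\varepsilon)^{-1}$. For $\beta>(1+\varepsilon)^{-1}$, we find a transition on the line $\alpha=(2-\varepsilon)\beta$ that the rate function does not detect. Between this line and the line $\alpha=\beta$, the exponent is an explicit nonconstant periodic function of the ratio of the level to the cut-off, and it vanishes if the summands are shuffled after each update. Above the line, it is a positive constant, with or without shuffling.

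## 1 Introduction

A.V. Nagaev [14] showed that a sum of i.i.d. semiexponential variables deviates either collectively, like a Gaussian variable, or through one large summand. The rate function at the transition between these behaviours is made explicit in [3]. When the summands are truncated, several of them may have to be large. This is studied in [9] for polynomial tails, and by Klein, Lagnoux and Petit [10, Section 5] in the following setting.

Let $Y$ be centered, with $\log\mathbb P(Y\geqslant u)\sim-qu^{1-\varepsilon}$. Let $T_n$ be the sum of $N_n$ independent variables with law $\mathcal L(Y\mid Y<M_n)$, where $M_n=cN_n^\beta$, and let $x_n=yN_n^\alpha$. The asymptotics of $\log\mathbb P(T_n\geqslant x_n)$ divide the plane $(\alpha,\beta)$ into several ranges. In the *truncated maximal jump range*, $\max(\beta,1-\beta\varepsilon)<\alpha<1+\beta$, about $x_n/M_n$ summands saturate the cut-off, and
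$$\log\mathbb P(T_n\geqslant x_n)\sim-\frac{x_n}{M_n}\,v_n,\qquad v_n:=qM_n^{1-\varepsilon}.\tag{1}$$

How hard is it to pass from one realization of this deviation to another? We measure this by the relaxation time $R_n$ of the Gibbs sampler, which resamples one summand at a time under the constraint $T_n\geqslant x_n$. Suppose that $Y$ is bounded from below and has a regular density. Then the range where (1) holds splits as follows.

- **Rigid range.** If $\beta>(1+\varepsilon)^{-1}$ and $\alpha<(2-\varepsilon)\beta$, and if $\theta_n$ is the fractional part of $x_n/M_n$, then
$$\frac{\log R_n}{v_n}=\max\bigl\{(2^\varepsilon-1)\theta_n^{1-\varepsilon},\ 2^\varepsilon(1+\theta_n)^{1-\varepsilon}-1-\theta_n^{1-\varepsilon}\bigr\}+o(1).$$
- **Fluid range.** If $\beta<(1+\varepsilon)^{-1}$ or $\alpha>(2-\varepsilon)\beta$, then $v_n^{-1}\log R_n\to\varepsilon(1-\varepsilon)^{(1-\varepsilon)/\varepsilon}$.
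- **Transition.** On the boundary between the two, the exponent solves a min-max problem in one real variable.

We also treat the rest of the region $\alpha\geqslant\beta$, including the triple point of [10].

Gudmundsson and Hult [6] proposed this sampler, run in sweeps and with a shuffling step, for heavy-tailed sums. They proved uniform ergodicity with minorization constant $\mathbb P(T_n\geqslant x_n)/N_n!$. For weighted Bernoulli summands, Morris and Sinclair [13] proved polynomial mixing.

Conditioned sums are also the equilibrium states of zero-range processes. There, the motion of a single large summand has been analysed for polynomial tails [1, 2]. Two mechanisms for this motion are described in the physics literature: passage through two equal summands [5], and dissolution followed by nucleation [4]. For untruncated semiexponential variables, Jansen [8] established the corresponding energy landscape and left the dynamics open. Models with many condensates are discussed nonrigorously in [15, 16]. To our knowledge, no relaxation exponent has been established in the truncated setting, and the line $\alpha=(2-\varepsilon)\beta$ is new.

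The main difficulty is that $v_n$ is negligible compared with the speed in (1). The barriers therefore cannot be read from a large deviation principle, and errors must not accumulate over the saturated summands. Our proof uses a decomposition of the state space, in the spirit of [11], the balanced permutations of [13], and the critical depth argument of Holley and Stroock [7].

Section 2 contains the statements, for general sequences $M_n$ and $x_n$, and Section 3 contains the proofs. Section 4 discusses the assumptions. Section 5 returns to the phase diagram of [10].

## 2 Main results

Let $\varepsilon\in(0,1)$, $r:=1-\varepsilon$ and $q>0$. Let $N_n\to\infty$, $M_n\to\infty$ and $x_n>0$. The following assumptions are in force throughout.

**(H1)** $Y$ is centered and bounded from below, and $\log\mathbb P(Y\geqslant u)\sim-qu^r$ as $u\to\infty$.

**(H2)** $\log N_n=o(M_n^r)$ and $\limsup x_n/(N_nM_n)<1$.

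Some statements need a further assumption, which centered Weibull variables satisfy.

**(H1+)** Near $+\infty$, $Y$ has a density $e^{-V}$, with $V$ of class $C^1$ and $V'(u)\sim qru^{-\varepsilon}$.

Let $\pi_n$ be the law of $N_n$ independent variables distributed as $\mathcal L(Y\mid Y<M_n)$, conditioned on their sum being at least $x_n$. Let $P_i$ be the conditional expectation under $\pi_n$ given all coordinates except the $i$-th. The *relaxation time* $R_n$ is the best constant in
$$\operatorname{Var}_{\pi_n}(f)\leqslant R_n\sum_{i=1}^{N_n}\int(f-P_if)^2\,d\pi_n,\qquad f\in L^2(\pi_n).$$
We write $R_n^{\rm sym}$ for the best constant over symmetric functions $f$.

The chain that resamples a uniformly chosen coordinate has spectral gap $1/(N_nR_n)$. If each update is followed by a uniform permutation of the coordinates, the gap is $1/(N_nR_n^{\rm sym})$. Note that $1/N_n\leqslant R_n^{\rm sym}\leqslant R_n$.

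With $\sigma^2:=\mathbb E[Y^2]$, set
$$v_n:=qM_n^r,\qquad m_n:=\frac{x_n}{M_n},\qquad\tau_n:=\frac{N_n\sigma^2v_n}{M_n^2},\qquad\kappa_n:=\frac{m_n}{v_n}.$$
Informally, $\tau_n$ and $\kappa_n$ measure, in units of $M_n$, how much mass two reservoirs can easily exchange. The first consists of the small summands. The second consists of the $m_n$ saturated summands, each of which lies at a distance of order $M_n/v_n$ below the cut-off.

Write $\{t\}$ for the fractional part of $t$. Define a continuous function by
$$\Gamma_\circ(m):=\begin{cases}(2^\varepsilon-1)m^r&\text{if }0<m\leqslant1,\\ \max\bigl\{(2^\varepsilon-1)\{m\}^r,\ 2^\varepsilon(1+\{m\})^r-1-\{m\}^r\bigr\}&\text{if }m\geqslant1.\end{cases}$$

**Theorem 1 (Rigid range).** *Assume that $\tau_n\to0$, $\kappa_n\to0$ and $\liminf m_n>0$. If $(m_n)$ is unbounded, assume (H1+). Then*
$$\frac{\log R_n}{v_n}=\Gamma_\circ(m_n)+o(1)\qquad\text{and}\qquad\frac{\log R_n^{\rm sym}}{v_n}\to0.$$

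In this range, one summand carries the remainder $\{m_n\}M_n$. The two terms of $\Gamma_\circ$ are the costs of exchanging it with a small summand and with a saturated one.

**Theorem 2 (Fluid range).** *Assume either that $\tau_n\to\infty$, or that (H1+) holds and $\kappa_n\to\infty$. If $\min(1,m_n/\tau_n)\to s^*$, then*
$$\lim\frac{\log R_n}{v_n}=\lim\frac{\log R_n^{\rm sym}}{v_n}=\gamma(s^*),$$
*where*
$$\gamma(s):=\max_{0\leqslant u\leqslant1}(u^r-su)-(1-s)=\begin{cases}0&\text{if }s\leqslant r,\\ \varepsilon(r/s)^{r/\varepsilon}-1+s&\text{if }r\leqslant s\leqslant1.\end{cases}$$

To describe the transition, set $J(t):=\lfloor t\rfloor+\{t\}^r$. For $j\in\mathbb Z$, set
$$J_j(t):=j-1+2\Bigl(\frac{t-j+1}2\Bigr)^r\quad\text{if }|t-j|\leqslant1,\qquad J_j(t):=J(t)\quad\text{otherwise}.$$
Up to scaling, $J$ is the rate function $I_2$ of [10]: it is the least cost of a mass $t$. The function $J_j\geqslant J$ is the least cost when the $j$-th and $(j+1)$-th largest summands are equal.

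Suppose that $\tau_n\to\tau<\infty$ and $\kappa_n\to\kappa<\infty$. We consider two cases.

**(a)** $m_n\to m_\infty\in(0,\infty)$. Here $t\geqslant0$, $j\geqslant1$, and
$$\phi(s):=m_\infty s-\frac{\tau s^2}2,\qquad W(t):=\sup_{s>0}\{\phi(s)-st\}.$$

**(b)** (H1+) holds, $m_n\to\infty$ and $\{m_n\}\to\theta\in[0,1]$. Here $t\in\mathbb R$, $j\in\mathbb Z$, and
$$\phi(s):=\theta s+\kappa\log(s-r)-\frac{\tau s^2}2,\qquad W(t):=\sup_{s>r}\{\phi(s)-st\}.$$

On the interval $\mathbb D:=\{W<\infty\}$, the functions $\Phi:=J+W$ and $\Phi_j:=J_j+W$ are continuous, and $\Phi$ has compact sublevel sets. Let $t^*$ be any minimizer of $\Phi$. Write $\Phi[t,t']$ for the maximum of $\Phi$ between $t$ and $t'$, and put
$$\Gamma^{\rm sym}:=\sup_{t\in\mathbb D}\bigl(\Phi[t^*,t]-\Phi(t)\bigr),\qquad\Gamma_j:=\inf_{t\in\mathbb D}\max\bigl(\Phi[t^*,t],\Phi_j(t)\bigr)-\Phi(t^*).$$
Note that $\Gamma_j=0$ unless $|j-t^*|<1$.

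**Theorem 3 (Transition).** *In cases (a) and (b),*
$$\lim\frac{\log R_n^{\rm sym}}{v_n}=\Gamma^{\rm sym}\qquad\text{and}\qquad\lim\frac{\log R_n}{v_n}=\max\Bigl(\Gamma^{\rm sym},\max_j\Gamma_j\Bigr).$$

## 3 Proofs

We use the existence of balanced almost uniform permutations.

**Lemma 4 (Morris and Sinclair [13]).** *There is a universal constant $C_0$ with the following property. For all real numbers $w_1,\dots,w_N$, there is a random ordering of $\{1,\dots,N\}$ such that, for each $k$, the set $U_k$ of its first $k$ elements satisfies:*

- *$\sum_{i\in U_k}w_i$ lies within $C_0\max_i|w_i|$ of the segment with endpoints $0$ and $\sum_{i=1}^Nw_i$;*
- *$\mathbb P(U_k=U)\leqslant C_0N^{C_0}\binom Nk^{-1}$ for every $U$ of cardinality $k$.*

The law of the ordering can be chosen measurably in $w$, since it need only depend on the set of orderings that satisfy the first property.

### 3.1 Cells

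We drop the index $n$ and divide the summands by $M$. Let $\mu:=\mathcal L(Y/M\mid Y<M)$, $\rho:=\mu^{\otimes N}$, $S(\xi):=\sum_i\xi_i$ and $A:=\{S\geqslant m\}$. Set
$$\mathcal E(f):=\sum_i\int_A(f-P_if)^2\,d\rho.$$

Fix an integer $D\geqslant2C_0+14$ such that
$$(D-10)/2\geqslant(3D)^r+2,\tag{2}$$
and let $K:=3D$. For a large integer $L$, set
$$\delta:=\frac1{L+1},\qquad\eta:=\delta^r,\qquad\bar s:=\tfrac12\delta^{-\varepsilon},$$
so that $\bar s\delta=\eta/2$.

All estimates hold for $L$ large and $n\geqslant n_0(L)$, and $o(1)$ refers to $n\to\infty$ with $L$ fixed. The constants $C$, and those in $O(\cdot)$, depend only on $\varepsilon$. We write $X\lesssim X'$ for $X\leqslant e^{C\eta v}X'$. By (H2), every fixed power of $N$ is $\lesssim1$, even if the power depends on $L$. Also by (H2),
$$(N-1)(1-K\delta)-\delta>m.\tag{3}$$

The measure $\mu$ is carried by the bands $B_0:=[-\delta,\delta)$ and $B_j:=[j\delta,(j+1)\delta)$, $1\leqslant j\leqslant L$. Let
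$$\psi_j(s):=\frac1v\log\int_{B_j}e^{vsu}\,\mu(du),\qquad0\leqslant s\leqslant\bar s.$$
By (H1), $\mu([u,u'))=e^{-v(u^r+o(1))}$ for $0<u<u'\leqslant1$. Since $su-u^r$ is convex in $u$, Laplace's method gives, uniformly in $s$,
$$\psi_j(s)\to\max\bigl\{su-u^r:\ u\in\{j\delta,(j+1)\delta\}\bigr\}.\tag{4}$$
It follows that
$$\mu(B_j)=e^{-(j^r+o(1))\eta v},\qquad|\psi_j(s)-sj/L+(j/L)^r|\leqslant2\eta.\tag{5}$$
The second derivative of $su-u^r$ is at least $r\varepsilon$ on $(0,1]$, so (4) also gives
$$\psi_{j+1}-2\psi_j+\psi_{j-1}\geqslant r\varepsilon\delta^2/2\qquad(1\leqslant j<L).\tag{6}$$
Finally, $\psi_j'(s)\in B_j$, because it is the mean of a law on $B_j$.

A *cell* is a vector $a\in\{0,\dots,L\}^N$, identified with the set $\prod_iB_{a_i}$. Two cells are *adjacent* if they differ by one unit in one entry. Define
$$\varphi_a(s):=sm-\sum_i\psi_{a_i}(s),\qquad F(a):=\max_{[0,\bar s]}\varphi_a=\varphi_a(s_a),\qquad d(a):=\varphi_a'(\bar s)/\delta.$$
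The exponential Chebyshev inequality gives
$$\rho(a\cap A)\leqslant e^{-vF(a)}.\tag{7}$$
Call $a$ *good* if $d(a)\leqslant D$, and *admissible* if $d(a)\leqslant2D$. Increasing one entry by $p\geqslant1$ lowers $d$ by an amount in $[p-1,p+2]$.

Let $\nu_a$ be the product probability on $a$ with density $e^{v(F(a)+s_a(S-m))}$ with respect to $\rho$. Under $\nu_a$, the mean of $S$ is $z_a=m-\varphi_a'(s_a)$. Therefore:

- $z_a\geqslant m-\delta\max(d(a),0)$;
- $z_a\leqslant m$ if $s_a>0$;
- $s_a=\bar s$ and $z_a=m-\delta d(a)$ if $d(a)>0$.

We claim that $\nu_a(|S-z_a|\leqslant10\delta)\geqslant1/(2\sqrt N)$. Let $\Sigma^2\leqslant N\delta^2$ be the variance of $S$. If $\Sigma^2\leqslant50\delta^2$, Chebyshev's inequality suffices. Otherwise, the Berry–Esseen theorem gives the lower bound $5\delta/\Sigma-4\delta/\Sigma\geqslant N^{-1/2}$.

Let $\bar\nu_a$ be $\nu_a$ conditioned on this event. Then
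$$\bar\nu_a\leqslant2\sqrt N\,\nu_a\qquad\text{and}\qquad\bar\nu_a\lesssim e^{vF(a)}\rho.\tag{8}$$

### 3.2 Reduction to functions of the cell

A *step* is a finite measure $Q$ on pairs $(\zeta,\zeta')$ that differ in at most one coordinate. If both marginals of $Q$ are at most $\lambda\rho|_A$, then
$$\int(f(\zeta)-f(\zeta'))^2\,dQ\leqslant4\lambda\,\mathcal E(f).\tag{9}$$
Indeed, $P_if(\zeta)=P_if(\zeta')$ when the two configurations agree off $i$.

We first extend (9) to the larger set $A':=\{S\geqslant m-(K-1)\delta\}$. To *raise* a coordinate $\xi_i\in B_j$ is to replace it by an independent draw from $\mu(\cdot\mid B_{j+K})$ if $j+K\leqslant L$, and to leave it unchanged otherwise. Raising has two properties.

- Raising the smallest or the second smallest coordinate sends $A'$ into $A$. Either $S$ increases by at least $(K-1)\delta$, or the configuration is already in $A$ by (3).
- Whatever rule selects $i$, raising turns a measure bounded by $\lambda\rho$ into one bounded by $e^{(K^r+1)\eta v}\lambda\rho$. Indeed, the factor is at most $1+N\max_j\mu(B_j)/\mu(B_{j+K})$, and (5) applies.

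For $\xi\in A$, let $\hat\xi:=\xi$. For $\xi\in A'\setminus A$, let $\hat\xi$ be $\xi$ with its smallest coordinate raised. Put $\tilde f(\xi):=\mathbb E[f(\hat\xi)]$. By Jensen's inequality,
$$\int_{A'}\tilde f^2\,d\rho\leqslant e^{(K^r+1)\eta v}\int_Af^2\,d\rho.\tag{10}$$

**Lemma 5.** *If both marginals of a step $Q$ are at most $\lambda\rho|_{A'}$, then $\int(\tilde f(\zeta)-\tilde f(\zeta'))^2\,dQ\lesssim\lambda\,\mathcal E(f)$.*

*Proof.* Suppose that $\zeta$ and $\zeta'$ agree off $i$, and let $l$ index their smallest coordinate other than $i$. Raise $l$ in both with the same draw. We obtain $\zeta^l,\zeta'^l\in A$, which agree off $i$.

If $\hat\zeta$ and $\zeta^l$ differ in two coordinates, join them through the configuration in which both are raised. Do the same for $\zeta'$. This joins $\hat\zeta$ to $\hat\zeta'$ in at most five steps within $A$. Each state is obtained from $\zeta$ or $\zeta'$ by at most two raises, so its distribution is $\lesssim\lambda\rho$. Conclude by (9) and Jensen's inequality. ∎

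For an admissible cell $a$, set $g(a):=\int\tilde f\,d\bar\nu_a$. We also view $g$ as a function of the configuration. If $f$ is symmetric, so is $g$.

**Lemma 6.** *For every $f\in L^2(\pi)$ and $f_0\in\mathbb R$,*
$$\sum_{a,b\text{ admissible, adjacent}}e^{-vF(a)}(g(a)-g(b))^2\lesssim\mathcal E(f),\tag{11}$$
$$\int_A(f-f_0)^2\,d\rho\lesssim\mathcal E(f)+\sum_{a\text{ good}}e^{-vF(a)}(g(a)-f_0)^2.\tag{12}$$

*Proof.* **Paths within a cell.** Let $\Theta\leqslant\lambda\rho$ be a measure carried by $\{S\geqslant m-\Delta\}$, where $\Delta\geqslant0$. Take $\xi$ according to $\Theta$, and then $\xi'$ according to $\bar\nu_a$, where $a$ is the cell of $\xi$. Replace the coordinates of $\xi$ by those of $\xi'$, in the order given by Lemma 4 for $w=\xi'-\xi$. This produces a path $\zeta_0=\xi,\dots,\zeta_N=\xi'$ inside $a$. Each $S(\zeta_k)$ lies within $2C_0\delta$ of the segment between $S(\xi)$ and $S(\xi')$.

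We claim that, on each cell $a$, the distribution of $\zeta_k$ is at most
$$N^C\lambda\exp\Bigl(vs_a\min\bigl\{S(\zeta)-m+\Delta,\ \Delta+(2C_0+10)\delta\bigr\}\Bigr)\rho(d\zeta).\tag{13}$$
Fix $U$ with $|U|=k$. Exchanging the coordinates in $U$ defines a bijection $(\xi,\xi')\mapsto(\zeta,\zeta')$ of $a\times a$ that preserves $\rho\otimes\rho$ and the total sum. Hence
$$\rho(d\xi)\,\nu_a(d\xi')=e^{vs_a(S(\zeta)-S(\xi))}\rho(d\zeta)\,\nu_a(d\zeta').$$
If $s_a>0$, then $S(\xi')\leqslant m+10\delta$. On the event $U_k=U$, the difference $S(\zeta)-S(\xi)$ is then at most the minimum in (13). Now use (8) and Lemma 4, integrate over $\zeta'$, and sum over $U$. This proves (13).

Take $\Delta=(2D+13)\delta$, and suppose that $\Theta$ charges only admissible cells. Then the path stays in $A'$, and (13) is $\lesssim\lambda\rho$. By Lemma 5 and the Cauchy–Schwarz inequality,
$$\int(\tilde f-g)^2\,d\Theta\lesssim\lambda\,\mathcal E(f).\tag{14}$$

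**Proof of (11).** Give the pair $(a,b)$ the weight $e^{-vF(a)}$, and let $i$ be the entry where the two cells differ. Draw $\zeta$ from $\bar\nu_a$, and obtain $\zeta'$ by resampling coordinate $i$ from $\mu(\cdot\mid B_{b_i})$.

A cell has at most $2N$ neighbours. So, by (5) and (8), both marginals of this step are $\lesssim\rho$. They are carried by $\{S\geqslant m-(2D+13)\delta\}$. Given $(a,b)$, the difference $g(a)-g(b)$ is the mean of
$$[\tilde f(\zeta)-\tilde f(\zeta')]+[\tilde f(\zeta')-g(\zeta')].$$
Lemma 5 controls the first bracket, and (14) controls the second.

**Proof of (12).** We may assume $f_0=0$. Let $\mathcal B$ be the union of the cells that are not good. By (7) and (14), $\int_{A\setminus\mathcal B}f^2d\rho$ satisfies the required bound.

Now take $\Theta=\rho|_{A\cap\mathcal B}$ and $\Delta=0$. On these cells, $s_a=\bar s$ and $S(\xi')\leqslant m-(D-10)\delta$. Stop the path when it first satisfies $S\leqslant m-(D-10)\delta$. The stopped path stays in $A'$. By (13), its states have distributions $\lesssim\rho$, and its endpoint has distribution at most $N^Ce^{-(D-10)\eta v/2}\rho$. Lemma 5, (10) and (2) yield
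$$\int_{A\cap\mathcal B}f^2\,d\rho\leqslant e^{C\eta v}\mathcal E(f)+2N^Ce^{-\eta v}\int_Af^2\,d\rho.$$
The last coefficient tends to $0$, so the last term can be absorbed in the left side of (12). ∎

### 3.3 A finite energy landscape

A *diagram* is a nonincreasing cell. There are at most $(N+1)^L\lesssim1$ diagrams. The *shape* of a cell is its nonincreasing rearrangement, and adjacent cells have adjacent shapes. From now on, a *path* is a sequence of successively adjacent diagrams.

Let $\#a$ be the number of distinct rearrangements of $a$, and set
$$H(a):=F(a)-v^{-1}\log\#a.$$
For adjacent cells, the values of $\#$ differ by a factor at most $N$. By (5), the values of $H$ then differ by at most $C\eta$. The *height* of a path is the maximum of $H$ along it. A diagram has *size* $\sum_ia_i$, and it is *tied at $j$* if $a_j=a_{j+1}$.

For $0\leqslant t\leqslant N$, let $a(t)$ be the diagram of size $\lfloor Lt\rfloor$ of the form $(L,\dots,L,p,0,\dots,0)$. We call such diagrams *canonical*. Note that $d(a(t))$ is nonincreasing in $t$.

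For $1\leqslant j<N$, obtain $a^j(t)$ from $a(t)$ by sharing the sum of the entries $j$ and $j+1$ between them as evenly as possible. Write $H(t):=H(a(t))$ and $H_j(t):=H(a^j(t))$.

**Lemma 7.** *Let $a$ be a diagram.*

1. *If $a$ has size $\lfloor Lt\rfloor$, then $H(a)\geqslant H(t)$. If it is also tied at $j$, then $H(a)\geqslant H_j(t)$.*
2. *If $a$ is good, an admissible path of height at most $H(a)+C\eta$ joins it to a good canonical diagram $b$ with $H(b)\leqslant H(a)$.*
3. *A path of height at most $H(a)+C\eta$ joins $a$ to a diagram $b$ such that $\rho(A\cap\{\text{shape}=b\})\gtrsim e^{-vH(a)}$.*

*Proof.* We use two operations, each of which strictly lowers $H$.

A *transfer* replaces two entries $1\leqslant a_l\leqslant a_i<L$ by $a_l-1$ and $a_i+1$. By (6), it lowers $\varphi_a$ everywhere by at least $r\varepsilon\delta^2/2$, so it lowers $H$. It takes two steps and increases $d$ by at most $3$.

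A *lift*, applied when $d(a)>D$, increases the smallest entry by $p:=D-2$. There is room for this, since otherwise $d(a)<0$ by (3). After the lift, $d$ is still positive, so the maximum defining $F$ is attained at $\bar s$ both before and after. By (4) and (2), $F$ changes by at most $(p^r-p/2)\eta+o(1)\leqslant-\eta$. A lift takes $p$ steps, during which $d$ does not increase, and it lowers $d$ by at least $D-3$.

*Proof of 1.* Suppose that $b$ has the same size as $a$, and that every partial sum of $b$ is at least the corresponding partial sum of $a$. By Muirhead's lemma [12, Section 5.D], $b$ can be reached from $a$ by transfers. This always applies to $b=a(t)$.

If $a$ is tied at $j$, its $j$-th partial sum is the average of the $(j-1)$-th and $(j+1)$-th ones. The comparison then holds for $b=a^j(t)$ as well.

*Proof of 2.* Perform transfers as long as possible. Whenever a transfer produces a diagram that is not good, follow it by one lift. Then $d\leqslant D+3$ throughout, and the process ends at a good canonical diagram.

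*Proof of 3.* After repeated lifts, we may assume that $a$ is good. By (8), $\rho(A'\cap\{\text{shape}=a\})\gtrsim e^{-vH(a)}$. Raising the smallest coordinate sends this set into $A\cap\{\text{shape}=b\}$, where $b$ is at most $K$ steps from $a$. The density bound for raising gives the claim. ∎

**Proposition 8 (Upper bounds).** *Let $a^*$ be a diagram and let $G\geqslant0$. Suppose that each good canonical diagram $a$ is joined to $a^*$ by an admissible path of height at most $H(a)+G$. Then $R^{\rm sym}\lesssim e^{vG}$.*

*Suppose also that, for each $1\leqslant j<N$, an admissible path of height at most $\min H+G$ joins $a^*$ to a diagram tied at $j$. Then $R\lesssim e^{vG}$.*

*Proof.* For a permutation $\chi$, put $g_a(\chi):=g(a\circ\chi^{-1})$. Let $\|\cdot\|$ be the $L^2$ norm for the uniform law on permutations. By (11), adjacent admissible diagrams satisfy $\|g_a-g_b\|^2\lesssim e^{vH(a)}\mathcal E(f)$. A path without loops has length $\lesssim1$. Thus, if an admissible path of height $E$ joins $a$ to $b$,
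$$\|g_a-g_b\|^2\lesssim e^{vE}\mathcal E(f).\tag{15}$$

Let $f_0$ be the mean of $g_{a^*}$. The sum in (12) equals $\sum e^{-vH(a)}\|g_a-f_0\|^2$, taken over good diagrams. By Lemma 7(2) and (15), it is
$$\lesssim e^{vG}\mathcal E(f)+e^{-v\min H}\|g_{a^*}-f_0\|^2.$$
If $f$ is symmetric, the last term vanishes, which proves the first claim.

For general $f$, let $\chi_j$ be the transposition of $j$ and $j+1$. If $b$ is tied at $j$, then $g_b(\cdot\,\chi_j)=g_b$, so
$$\|g_{a^*}(\cdot\,\chi_j)-g_{a^*}\|\leqslant2\|g_{a^*}-g_b\|.$$
Every permutation is a product of at most $N^2$ of the $\chi_j$. By the triangle inequality and averaging,
$$\|g_{a^*}-f_0\|\leqslant N^2\max_j\|g_{a^*}(\cdot\,\chi_j)-g_{a^*}\|.$$
A further application of (15) proves the second claim. ∎

**Proposition 9 (Lower bounds).** *If every path from $a$ to $b$ has height at least $E$, then $R^{\rm sym}\gtrsim e^{v(E-\max(H(a),H(b)))}$.*

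*If, for some $1\leqslant j<N$, every path from $a$ to a diagram tied at $j$ has height at least $E$, then $R\gtrsim e^{v(E-H(a))}$.*

*Proof.* Since $R\geqslant R^{\rm sym}\geqslant1/N$, we may assume that the differences in the exponents exceed the constant $C\eta$ of Lemma 7(3). Let $\mathcal U$ be the connected component of $a$ among the diagrams with $H<E$.

For the first claim, let $f$ be the indicator that the shape lies in $\mathcal U$. For the second, require in addition that the first entry of the cell be among its $j$ largest entries. This is unambiguous, because no diagram of $\mathcal U$ is tied at $j$.

By Lemma 7(3), the sets $A\cap\{f=0\}$ and $A\cap\{f=1\}$ have $\rho$-measure $\gtrsim e^{-v\max(H(a),H(b))}$ in the first case. In the second case they have measure $\gtrsim e^{-vH(a)}$, by exchangeability. It remains to prove that $\mathcal E(f)\lesssim e^{-vE}$.

In both cases, $f$ takes the same value on adjacent cells with $H<E$. In the second case, this is because a unit step between cells whose shapes are not tied at $j$ cannot change the set of the $j$ largest entries.

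Fix all coordinates except $i$, and let $I$ be the half-line of values of $\xi_i$ for which $\xi\in A$. The contribution of this line to $\mathcal E(f)$ is
$$\sum\frac{\mu(I\cap B_p)\,\mu(I\cap B_{p'})}{\mu(I)},$$
where the sum runs over the pairs $p<p'$ on which $f$ differs. For each such pair, some $p''\in[p,p']$ gives a cell with $H\geqslant E$.

The corresponding term is at most $\mu(I\cap B_{p''})$. This is clear if $p''=p$. If $p''>p$ and the term is nonzero, then $B_{p''}\subset I$, and $\mu(B_{p'})\leqslant\mu(B_{p''})$ by (5). Therefore, by (7),
$$\mathcal E(f)\leqslant N(L+1)^2\rho(A\cap\{H\geqslant E\})\lesssim e^{-vE}.\qquad∎$$

It remains to estimate the increments of $H$. For an integer $0\leqslant k\leqslant N$, write $\varphi_k:=\varphi_{a(k)}$ and
$$s_k(u):=\operatorname{Leb}\{s\in[0,\bar s]:\varphi_k'(s)>u\}.$$
This is the maximizer of $\varphi_k(s)-su$, and the derivative of the maximum with respect to $u$ is $-s_k(u)$.

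If $\ell\geqslant1$ and $|u|\leqslant\ell$, the diagrams $a(k+u)$ and $a^{k+j}(k+u)$ differ from $a(k)$ in at most $\ell+3$ entries. Applying (5) to these entries only, we obtain
$$\begin{aligned}H(k+u)-H(k)&=J(u)-\int_0^us_k(w)\,dw+O(\ell\eta),\\ H_{k+j}(k+u)-H(k)&=J_j(u)-\int_0^us_k(w)\,dw+O(\ell\eta).\end{aligned}\tag{16}$$
The errors are uniform in $k$. We also have
$$\varphi_k'-\varphi_{k+1}'=\psi_L'-\psi_0'\in[1/2,2].\tag{17}$$

Finally, uniformly on $[0,\bar s]$,
$$N\psi_0''(s)\sim\tau_n\qquad\text{and}\qquad N\psi_0'(s)=\tau_ns(1+o(1))+o(1).\tag{18}$$
Indeed, $svY/M\leqslant qY_+^r/2$ on $\{Y<\delta M\}$, and $v/M\to0$. By dominated convergence, the variance of $Y$ under the corresponding tilt tends to $\sigma^2$. Moreover, $N\psi_0'(0)\to0$, because $\mathbb E[Y\mid Y<\delta M]$ is exponentially small in $v$.

### 3.4 Proof of Theorem 2 (Fluid range)

Passing to a subsequence, we may assume either that $\tau_n\to\infty$, or that $\tau_n$ is bounded, $\kappa_n\to\infty$ and (H1+) holds. We first show that
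$$\max_k\,\bigl(s_k(0)-s_k(2)\bigr)\to0.\tag{19}$$
By (H2), there is $e_0>0$ such that $m\leqslant(1-2e_0)N$. For $k\geqslant(1-e_0)N$ we have $\varphi_k'<0$, so $s_k(0)=0$.

Suppose that $\tau_n\to\infty$. For the other values of $k$, (18) gives $-\varphi_k''\geqslant e_0\tau_n/2$, and (19) follows.

Suppose now that $\tau_n$ is bounded. For $k\leqslant m/2$, we have $\varphi_k'(\bar s)>2$, so $s_k(2)=\bar s$. To treat $k>m/2$, let $\xi$ have the law on $B_L$ tilted by $e^{vs\xi}$. Then $w:=v(1-\xi)$ has a density on $(0,\delta v]$ proportional to
$$\exp\bigl(-sw+V(M)-V(M-Mw/v)\bigr).\tag{20}$$
Its logarithm is $(\bar s+2)$-Lipschitz, so the density is at most $e^{\bar s+2}$. The variance of $w$, which equals $v\psi_L''(s)$, is therefore at least some $c_L>0$. Thus $-\varphi_k''\geqslant c_L\kappa_n/2$ for $k>m/2$, and (19) follows again.

Write $s_k:=s_k(0)$. By (17) and (19), this sequence is nonincreasing, with increments that are uniformly $o(1)$. By (18), $\min(s_0,1)\to s^*$. Formula (16) becomes
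$$H(k+u)-H(k)=u^r-s_ku+O(\eta),\qquad0\leqslant u\leqslant1.\tag{21}$$

The sequence $H(k)=\max_s\varphi_k(s)-v^{-1}\log\binom Nk$ is convex, because $\varphi_k(s)$ is affine in $k$. Let $k^*$ minimize it. Since $s_{N-1}=0$, we have $k^*<N$. By (21), $s_{k^*}\leqslant1+C\eta$, and $s_{k^*}\geqslant1-C\eta$ if $k^*\geqslant1$. Consequently,
$$s_{k^*}=s^*+O(\eta),\qquad\text{and}\qquad s^*=1+O(\eta)\ \text{ if }k^*\geqslant1.$$
In particular $s_{k^*}<\bar s$, so $a^*:=a(k^*)$ is good.

*Upper bound.* Join a good canonical diagram $a(t)$ to $a^*$ through canonical diagrams. They are all good, by monotonicity of $d$.

For $k\geqslant k^*$, we have $s_k\leqslant s^*+C\eta$. The function $u^r-s^*u$ is concave and nonnegative on $[0,1]$. So (21) gives, for $0\leqslant u'\leqslant u\leqslant1$,
$$H(k+u')\leqslant H(k+u)+\gamma(s^*)+C\eta,\qquad H(k)\leqslant H(k+u)+C\eta.$$
For $k<k^*$, we have $s_k\geqslant1-C\eta$. So, for $0\leqslant u\leqslant u'\leqslant1$,
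$$H(k+u')\leqslant H(k+u)+\gamma(1)+C\eta,\qquad H(k+1)\leqslant H(k+u)+C\eta.$$
In this second case, $\gamma(1)\leqslant\gamma(s^*)+C\eta$.

By convexity, the values of $H$ at the integers do not increase as we approach $k^*$. The errors therefore do not accumulate, and the path has height at most $H(t)+\gamma(s^*)+C\eta$. The same inequalities and Lemma 7(1) give $\min H\geqslant H(k^*)-C\eta$.

The diagram $a^*$ is tied at every $j\neq k^*$. If $k^*\geqslant1$, then $a(k^*+1)$ is tied at $k^*$, and the canonical path to it has height at most $H(k^*)+\gamma(1)+C\eta$. Proposition 8 gives $R\lesssim e^{v\gamma(s^*)}$.

*Lower bound.* A path from $a(k^*)$ to $a(k^*+1)$ visits every intermediate size. By Lemma 7(1) and (21), its height is at least
$$H(k^*)+\max_{0\leqslant u\leqslant1}(u^r-s^*u)-C\eta.$$
At both endpoints, $H\leqslant H(k^*)+1-s^*+C\eta$. Proposition 9 gives $R^{\rm sym}\gtrsim e^{v\gamma(s^*)}$.

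Letting $n\to\infty$ and then $L\to\infty$ proves the theorem. ∎

### 3.5 Proof of Theorem 3 (Transition)

In case (a), set $k_n:=0$ and $\underline s:=0$. In case (b), set $k_n:=\lfloor m_n\rfloor$ and $\underline s:=(1-(1-\delta)^r)/\delta$, which decreases to $r$ as $L\to\infty$. We claim that
$$\varphi_{k_n}'(s)\to\phi'(s)\ \text{ for }\underline s<s\leqslant\bar s,\qquad\varphi_{k_n}'(s)\to+\infty\ \text{ for }0<s<\underline s.\tag{22}$$

In case (a), this follows from (18). In case (b),
$$\varphi_{k_n}'(s)=\{m_n\}+k_n(1-\psi_L'(s))-(N-k_n)\psi_0'(s).$$
We have $(N-k_n)\psi_0'(s)\to\tau s$ by (18), since $k_n=o(N)$ when $\tau>0$. For $s<\underline s$, (4) and convexity give $1-\psi_L'(s)\to\delta$, while $k_n\to\infty$.

For $s>\underline s$, we use (20). Uniformly for $0<w\leqslant\delta v$,
$$V(M)-V(M-Mw/v)=(1+o(1))\,v\bigl(1-(1-w/v)^r\bigr)\leqslant(\underline s+o(1))w.$$
For fixed $w$, this quantity tends to $rw$. By dominated convergence, the mean of $w$, which is $v(1-\psi_L'(s))$, tends to $1/(s-r)$. This proves (22).

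Let $W^L(t):=\sup_{\underline s<s\leqslant\bar s}\{\phi(s)-st\}$. By (22), $s_{k_n}(u)\to-(W^L)'(u)$ for almost every $u$. Put $C_n:=H(k_n)-W^L(0)$ and
$$h(t):=H(k_n+t)-C_n,\qquad h_j(t):=H_{k_n+j}(k_n+t)-C_n.$$
For fixed $\ell$, (16) and bounded convergence give, for $|t|\leqslant\ell$,
$$h(t)=J(t)+W^L(t)+O(\ell\eta),\qquad h_j(t)=J_j(t)+W^L(t)+O(\ell\eta).\tag{23}$$

The next lemma shows that only a compact window matters.

**Lemma 10.** *Fix $\omega\in(0,\varepsilon)$, finitely many indices $j$, finitely many points of $\mathbb D$, and an interior point $t_0$ of $\mathbb D$. There is an interval $[t_-,t_+]\subset\mathbb D$ containing these points such that, for $L$ large and then $n$ large:*

1. *$|h-\Phi|\leqslant\omega$ and $|h_j-\Phi_j|\leqslant\omega$ on $[t_-,t_+]$;*
2. *$h(t')\leqslant h(t)+\omega$ and $h_j(t')\leqslant h_j(t)+\omega$ whenever $t\leqslant t'\leqslant t_-$ or $t_+\leqslant t'\leqslant t$;*
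3. *$a(k_n+t)$ is good for $t\geqslant t_0$.*

*Proof.* The increments of $J$ and $J_j$ over an interval of length $u$ lie between $ru$ and $4u^r+4u$. Choose $s^+\geqslant8$ so large that
$$\sup_{u\geqslant0}(4u^r+4u-s^+u)\leqslant\omega/4.$$
Set $t_-:=\max(\phi'(s^+),0)$ in case (a), and $t_-:=\phi'(s^+)$ in case (b). Then $t_-\in\mathbb D$. As $s^+$ grows, $t_-$ tends to $\inf\mathbb D$, and it reaches this value if $\inf\mathbb D\in\mathbb D$. We may thus assume that $t_-<t_0$ and that no prescribed point lies below $t_-$.

Let $t_+:=\ell$, where the integer $\ell$ exceeds $|t_-|$, the absolute values of all the prescribed points, the numbers $|j|+1$, and
$$2|\phi'(s^+)|+2|\phi'(r+\omega/4)|+4.$$
These choices do not depend on $L$.

As $L\to\infty$, $W^L$ increases to $W$. The convergence is uniform on $[t_-,t_+]$ by Dini's theorem. Together with (23), this proves 1.

For 2, note that $h_j=h$ outside $[-\ell,\ell]$. If $k\geqslant k_n+\ell$, then (17) and (22) give $s_k(u)\leqslant r+\omega/4$ for $u\in[0,1]$. By (16), $H(k+1)>H(k)$, and
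$$H(k+u')\leqslant H(k+u)+\omega/4+C\eta\qquad(0\leqslant u'\leqslant u\leqslant1).$$
This proves 2 to the right of $t_+$.

If $k\leqslant k_n-\ell$, then likewise $s_k(u)\geqslant s^+$ for $u\in[0,1]$. Hence $H(k+1)<H(k)$, and the last display holds for $0\leqslant u\leqslant u'\leqslant1$. On the remaining range, up to $t_-$, the slope of $W^L$ is at most $-s^+$. There, by (23), $h$ and $h_j$ increase by at most $\omega/4+O(\ell\eta)$ over any subinterval. The total increase to the left of $t_-$ is at most $3\omega/4+O(\ell\eta)$, which completes the proof of 2.

Finally,
$$\varphi'_{a(k_n+t_0)}(\bar s)\leqslant\varphi'_{a(k_n+t_0)}(s^+)=\phi'(s^+)-t_0+O(\ell\delta)<0.$$
Item 3 follows by monotonicity of $d$. ∎

From now on, heights are measured after subtracting $C_n$. We write $\bar t$ for the point of $[t_-,t_+]$ closest to $t$.

*Upper bounds.* Choose $t^\circ\in(t^*,t^*+1)$ with $\Phi[t^*,t^\circ]\leqslant\Phi(t^*)+\omega$. For each $j$ with $|j-t^*|<2$, use continuity to choose an interior point $u_j$ of $\mathbb D$ such that
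$$\max\bigl(\Phi[t^*,u_j],\Phi_j(u_j)\bigr)\leqslant\Phi(t^*)+\Gamma_j+\omega.$$
Apply Lemma 10 to these indices and to the points $t^*,t^\circ,u_j$, taking for $t_0$ the least of $t^\circ$ and the $u_j$. Let $a^*:=a(k_n+t^\circ)$.

The canonical path from a good diagram $a(k_n+t)$ to $a^*$ is good. Between $t$ and $\bar t$, its height is at most $h(t)+\omega$. Between $\bar t$ and $t^\circ$, its height is at most
$$\Phi[\bar t,t^\circ]+\omega\leqslant\Phi(\bar t)+\Gamma^{\rm sym}+2\omega\leqslant h(t)+\Gamma^{\rm sym}+4\omega.$$
Proposition 8 gives $R^{\rm sym}\lesssim e^{v(\Gamma^{\rm sym}+4\omega)}$.

Next, $\min H-C_n\geqslant\Phi(t^*)-2\omega$ by Lemmas 7(1) and 10. If $|j-t^*|\geqslant2$, then $a^*$ is already tied at $k_n+j$. Otherwise, follow the canonical path to $a(k_n+u_j)$. Then level the entries $k_n+j$ and $k_n+j+1$ by reversed transfers, and take at most one more step to make them equal.

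During the levelling, $d$ changes by at most $5$, so the path is admissible. Since transfers lower $H$, this part has height at most $h_j(u_j)+C\eta$. The whole path thus has height at most $\Phi(t^*)+\Gamma_j+2\omega+C\eta$. By Proposition 8,
$$R\lesssim\exp\bigl(v(\max(\Gamma^{\rm sym},\max\nolimits_j\Gamma_j)+4\omega)\bigr).$$

*Lower bounds.* Fix $t\in\mathbb D$, and apply Lemma 10 to the points $t$ and $t^*$. A path from $a(k_n+t)$ to $a(k_n+t^*)$ visits every intermediate size. By Lemma 7(1), its height is at least $\Phi[t^*,t]-\omega$. Proposition 9 gives
$$R\geqslant R^{\rm sym}\gtrsim e^{v(\Phi[t^*,t]-\Phi(t)-2\omega)}.$$

Now fix $j$, and apply Lemma 10 to $j$ and $t^*$. Consider any path from $a(k_n+t^*)$ to a diagram $b$ tied at $k_n+j$, and write the size of $b$ as $L(k_n+t)$. As before, the height of the path is at least $\Phi[t^*,\bar t]-\omega$. It is also at least
$$H(b)-C_n\geqslant h_j(t)\geqslant h_j(\bar t)-\omega\geqslant\Phi_j(\bar t)-2\omega.$$
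So the height is at least $\Phi(t^*)+\Gamma_j-2\omega$, and Proposition 9 gives $R\gtrsim e^{v(\Gamma_j-3\omega)}$.

In all these bounds, let $n\to\infty$, then $L\to\infty$, then $\omega\to0$. Taking the supremum over $t$ and $j$ in the lower bounds completes the proof. ∎

### 3.6 Proof of Theorem 1 (Rigid range)

Every subsequence has a further subsequence in case (a) or (b), with $\tau=\kappa=0$. In case (a), $\mathbb D=[m_\infty,\infty)$ and $W=0$ on $\mathbb D$. In case (b), $\mathbb D=[\theta,\infty)$ and $W(t)=r(\theta-t)$ on $\mathbb D$.

The slopes of $J$ and $J_j$ are at least $r$, so $\Phi$ and $\Phi_j$ are nondecreasing on $\mathbb D$. We may take $t^*=\min\mathbb D$. Then $\Gamma^{\rm sym}=0$ and $\Gamma_j=J_j(t^*)-J(t^*)$.

The indices $j=\lfloor t^*\rfloor+1$ and $j=\lfloor t^*\rfloor$ give the two terms of $\Gamma_\circ$. The second index is absent in case (a) when $m_\infty<1$. Since $\Gamma_\circ$ is continuous, and periodic on $[1,\infty)$, Theorem 3 gives the result. ∎

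## 4 About the assumptions

The lower bound on $Y$ gives the band $B_0$ a small width, which we need in Lemma 4 and in the Berry–Esseen estimate. The static results of [10] only require a moment of order greater than $2$ on the left. We have not treated unbounded left tails.

Assumption (H1+) is used only through (20). It can therefore be replaced by the following local version.

**(H1a)** On $[M_n/2,M_n)$, $Y$ has a density $e^{-V}$, with $V$ of class $C^1$ and $V'(u)/(qru^{-\varepsilon})\to1$ uniformly as $n\to\infty$.

Some condition of this kind is necessary.

**Proposition 11.** *For unbounded $(m_n)$, the conclusion of Theorem 1 can fail under (H1) and (H2) alone.*

*Proof.* Take $N_n=2n$, $M_n=4^n$, $x_n=nM_n$ and $M_n'=x_n/(n+1/2)$. Start from a centered Weibull law, and move the mass of each interval $[M_n',M_n)$ to the point $M_n$. Restore the zero mean by mixing with an atom at $-1$. The resulting law satisfies (H1), because $M_n'\sim M_n$.

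For this law, truncating at $M_n$ is the same as truncating at $M_n'$, and (H1a) holds for $M_n'$. Hence $v_n^{-1}\log R_n\to\Gamma_\circ(3/2)$. This is smaller than $\Gamma_\circ(x_n/M_n)=2^\varepsilon-1$. ∎

## 5 Application: the dynamical phase diagram

As in [10], let $M_n=cN_n^\beta$ and $x_n=yN_n^\alpha$, with $\beta,c,y>0$ and $\alpha>1/2$. We suppose that $\beta\leqslant\alpha\leqslant1+\beta$, with $y<c$ if $\alpha=1+\beta$. Larger deviations have probability zero. Then (H2) holds, and
$$m_n=\frac yc\,N_n^{\alpha-\beta},\qquad\tau_n=\frac{q\sigma^2}{c^{1+\varepsilon}}\,N_n^{1-(1+\varepsilon)\beta},\qquad\kappa_n=\frac y{qc^{2-\varepsilon}}\,N_n^{\alpha-(2-\varepsilon)\beta}.$$
By the *exponents* we mean $v_n^{-1}\log R_n$ and $v_n^{-1}\log R_n^{\rm sym}$, up to $o(1)$. We assume (H1+) when $\alpha>\beta\geqslant(1+\varepsilon)^{-1}$.

### 5.1 Case $\beta>(1+\varepsilon)^{-1}$

**Rigid range.** For $\beta\leqslant\alpha<(2-\varepsilon)\beta$, Theorem 1 gives the exponents $\Gamma_\circ(m_n)$ and $0$. This includes Transition 2 of [10].

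Suppose in addition that $N_n=n$ and $\beta<\alpha<1+\beta$. Then the fractional parts of $m_n$ are dense in $[0,1]$, so $v_n^{-1}\log R_n$ does not converge. Its limit points fill the interval
$$\bigl[(2^\varepsilon-1)\theta_\varepsilon^r,\ 2^\varepsilon-1\bigr],\qquad\text{where }(1+\theta_\varepsilon)^r-\theta_\varepsilon^r=2^{-\varepsilon}.$$
For $\varepsilon=1/2$, we have $\theta_\varepsilon=1/8$, and the interval is $[(2-\sqrt2)/4,\ \sqrt2-1]$.

**Transition.** For $\alpha=(2-\varepsilon)\beta$, Theorem 3(b) applies along any subsequence with $\{m_n\}\to\theta$. Up to an additive constant,
$$\Phi(t)=J(t)-rt-\kappa\log(t-\theta)\quad(t>\theta),\qquad\kappa=\frac y{qc^{2-\varepsilon}}.$$
The left derivative of $\Phi$ is negative at every integer greater than $\theta$. Hence $\Gamma^{\rm sym}>0$ for all $\theta$ and all $y$.

**Fluid range.** For $\alpha>(2-\varepsilon)\beta$, Theorem 2 shows that both exponents equal $\gamma(1)=\varepsilon r^{r/\varepsilon}$. For $\varepsilon=1/2$, this is $1/4$.

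Thus, when $\beta>(1+\varepsilon)^{-1}$, shuffling reduces the relaxation time to $e^{o(v_n)}$ if and only if $\alpha<(2-\varepsilon)\beta$.

### 5.2 Case $\beta<(1+\varepsilon)^{-1}$

Here $\tau_n\to\infty$, so Theorem 2 applies without (H1+). With the constant $y_3:=q\sigma^2c^{-\varepsilon}$ of [10],
$$\frac{m_n}{\tau_n}=\frac y{y_3}\,N_n^{\alpha-1+\beta\varepsilon}.$$

**Gaussian range.** For $\alpha<1-\beta\varepsilon$, both exponents vanish.

**Transition 3 of [10].** For $\alpha=1-\beta\varepsilon$, both exponents equal $\gamma(\min(1,y/y_3))$. They are positive as soon as $y>(1-\varepsilon)y_3$, although the rate function remains Gaussian up to $y_3$.

**Fluid range.** For $\alpha>1-\beta\varepsilon$, both exponents equal $\gamma(1)$.

### 5.3 Case $\beta=(1+\varepsilon)^{-1}$

Here $\tau=q\sigma^2c^{-1-\varepsilon}$.

**Triple point.** For $\alpha=\beta$, which is the point $T_0$ of [10], Theorem 3(a) applies with
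$$\Phi(t)=J(t)+\frac{(y/c-t)_+^2}{2\tau}.$$

**Transition.** For $\beta<\alpha\leqslant(2-\varepsilon)\beta$, Theorem 3(b) applies along any subsequence with $\{m_n\}\to\theta$. We have $\kappa=0$, except at the endpoint $\alpha=(2-\varepsilon)\beta$, where $\kappa=y/(qc^{2-\varepsilon})$.

**Fluid range.** For $\alpha>(2-\varepsilon)\beta$, both exponents equal $\gamma(1)$.
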